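\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm,fullpage}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{definition}{Definition}
\newcommand{\N}{\mathcal N}
\newcommand{\E}{\mathbb E}
\newcommand{\gap}{\operatorname{gap}}
\newcommand{\dist}{\operatorname{dist}}

\begin{document}
\title{The Optimal Price of Local Information in Networked Markov Potential Games}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Agents in a large network can observe only what is near them. We ask how close to a Nash equilibrium of a Markov potential game they can come if each sees the states within $\kappa$ hops, while a deviating agent sees everything. Shibl and Gupta stated that an error $r_{max}\gamma^{\kappa+1}/(1-\gamma)$ is attainable. We show that no algorithm attains it, even on a path, and we find the correct rate. Let $Z$ be $2\kappa$ times the size of the largest $\kappa$-hop neighborhood. Our algorithm returns a deterministic local policy whose error, for every agent and initial state, is $O\big(r_{max}\log Z/((1-\gamma)^2\kappa)\big)$ on trees and square grids. On arbitrary graphs, the same bound holds with $\log^4Z$ in place of $\log Z$. No weak coupling, mixing or regularization is assumed. For $\gamma\ge1/2$, we prove lower bounds that match up to an absolute constant, for all stochastic policies on trees and for deterministic policies on grids.
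\end{abstract}

\section{Introduction}
When dynamic systems with separate objectives are coupled, a natural design goal is a joint policy that none of them wishes to leave. Potential games \cite{ms} are a standard setting for this goal in cooperative control \cite{mas}. In their dynamic version, Markov potential games (MPGs), policy gradient and natural policy gradient methods reach equilibria when all agents observe the global state \cite{leo,fox}.

In a large network, such observations are unavailable. For cooperative agents, Qu, Wierman and Li \cite{qwl} showed that the Q-functions of local policies can be truncated with exponentially small error. Zhang et al.\ \cite{zhang} compared $\kappa$-hop policies with centralized ones under entropy regularization and a bound on the interaction strength. For networked MPGs, Zhou et al.\ \cite{zhou} bounded the Nash regret of a localized actor-critic method, where both policies and deviations use only the agent's own state. Local approximations of equilibria are also known for linear quadratic games \cite{ssg} and for strongly concave games under a contraction condition \cite{nt}.

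Shibl and Gupta \cite{sg} consider a stronger guarantee: stability against deviations that use the global state, from every initial state, with no restriction on the coupling strength. Their Theorem~2 states that natural policy gradient with $\kappa$-hop information converges to an $\epsilon$-equilibrium with $\epsilon=r_{max}\gamma^{\kappa+1}/(1-\gamma)$. However, decay of Q-functions does not imply this. An agent must respond to its neighbors, and they react to states that it cannot see.

In this paper, we determine what is achievable in the model of \cite{sg}. The exponential bound fails for every algorithm. Nevertheless, on every graph there is a deterministic $\kappa$-hop policy with error of order $r_{max}/((1-\gamma)^2\kappa)$, up to logarithms of $\kappa$ and of the neighborhood size. On trees, our bound is optimal simultaneously in $\kappa$, $\gamma$ and the neighborhood size. To our knowledge, this is the first valid guarantee for this notion of equilibrium without further assumptions.

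The closest technique comes from distributed computing, whose connection to graphical games was developed in \cite{hir}. Balliu et al.\ \cite{bal} solve static local potential problems on bounded-degree graphs with $n$ nodes in $O(\log^6n)$ randomized rounds, with a quadratic dependence on the inverse of the smallest improvement. We borrow their idea of improving clusters in phases while raising the gain required for a change. We implement it through a metric penalty, as in Ekeland's principle \cite{eke}. This gives a radius nearly linear in $1/\epsilon$ that depends on neighborhood sizes instead of $n$, although, unlike \cite{bal}, we fix the clusters in advance. The passage from static to Markov games rests on a new rigidity property: if one agent has appreciable control over the dynamics, then distant agents have almost nothing at stake after the first step.

Section~\ref{sec:model} sets up the problem. Section~\ref{sec:alg} presents the algorithm, states both bounds and proves the upper one. Section~\ref{sec:ex} constructs the games that give the lower bounds, and Section~\ref{sec:con} lists what remains open.

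\section{Model}\label{sec:model}
\subsection{Markov Potential Game}
We use the model of \cite{sg}. The agents $\N=\{1,\dots,n\}$ are the vertices of an undirected graph $\mathcal G$. We write $\N_U^m$ for the agents within distance $m$ of an agent or set $U$, and $\N_i=\N_i^1$. The game consists of:
\begin{itemize}
\item finite local state and action sets, with joint state $s=(s_i)$ and joint action $a=(a_i)$;
\item rewards $r_i(s_{\N_i},a_{\N_i})\in[0,r_{max}]$;
\item transitions $P(s'|s,a)=\prod_iP_i(s_i'|s_{\N_i},a_{\N_i})$;
\item a discount factor $\gamma\in(0,1)$, for which we put $M=1/(1-\gamma)$.
\end{itemize}
A policy $\pi_i$ maps global states to distributions over the actions of agent $i$, and the agents randomize independently. The value of agent $i$ is $V_i^\pi(s)=\E[\sum_{t\ge0}\gamma^tr_i(s^t,a^t)\mid s^0=s]$. The game is an MPG: there is a function $\Phi$ such that, for all $i,s,\pi,\pi_i'$,
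\begin{equation}\label{eq:pot}
\Phi^{(\pi_i',\pi_{-i})}(s)-\Phi^\pi(s)=V_i^{(\pi_i',\pi_{-i})}(s)-V_i^\pi(s).
\end{equation}

\begin{definition}
Let $\gap(\pi)=\max_{i,s,\pi_i'}[V_i^{(\pi_i',\pi_{-i})}(s)-V_i^\pi(s)]$. The policy $\pi$ is an \emph{$\epsilon$-equilibrium} if $\gap(\pi)\le\epsilon$. It is \emph{$\kappa$-hop} if each $\pi_i(\cdot|s)$ depends only on $s_{\N_i^\kappa}$.
\end{definition}

A joint action $a$ also denotes the policy that always plays $a$. A \emph{$j$-deviation} of $a$ is an action $a'=(a_j',a_{-j})$. We write $D_jf(a)=f(a')-f(a)$, suppressing $a_j'$. The notation $x=y\pm e$ means $|x-y|\le e$, and $\|\cdot\|$ is the maximum norm.

Let $Pf(s,a)=\sum_{s'}P(s'|s,a)f(s')$. Let $P^\pi$ be the transition matrix of $\pi$, and let $G^\pi=(I-\gamma P^\pi)^{-1}$. For any reward $f(s,a)$, the value, Q-function and advantage are $V_f^\pi$, $Q_f^\pi=f+\gamma PV_f^\pi$ and $A_f^\pi=Q_f^\pi-V_f^\pi$. The subscript $i$ stands for $f=r_i$, and a policy in an action argument denotes an average. We use the performance difference identity \cite{kl}
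\begin{equation}\label{eq:pd}
V_f^{\pi'}-V_f^\pi=G^{\pi'}A_f^\pi(\cdot,\pi').
\end{equation}

\subsection{Independent Natural Policy Gradient Algorithm}
In \cite{sg}, agent $i$ uses a soft-max policy with logits $\theta_{i,s_{\N_i^\kappa},a_i}$ and adds a truncated advantage to them at each iteration. Averaging over the other agents' actions and, with uniform weights, over the unobserved states, the update with step size $\eta>0$ reads
\begin{equation}\label{eq:npg}
\theta_{i,s_{\N_i^\kappa},a_i}\leftarrow\theta_{i,s_{\N_i^\kappa},a_i}+\eta M\,\E_{s_{\N\setminus\N_i^\kappa}}A_i^\pi(s,a_i,\pi_{-i}).
\end{equation}
Proposition~\ref{prop:npg} shows that its limit can have gap $r_{max}M/4$ for every $\kappa$. We therefore use a different update.

\subsection{Problem Considered}
Given an integer $\kappa\ge1$, we seek the smallest $\epsilon$ for which a $\kappa$-hop $\epsilon$-equilibrium can be guaranteed. The graph enters through
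\[
Z=2\kappa\max_i|\N_i^\kappa|
\]
and through the following finite-scale form of the Assouad--Nagata dimension.

\begin{definition}
For positive integers $q,d$, the graph is \emph{$(q,d)$-decomposable} if, for every integer $1\le R\le\kappa/d$, it can be covered by $q$ families of vertex sets, called clusters, such that each cluster has diameter at most $dR$ in $\mathcal G$, and distinct clusters of one family are at distance greater than $R$.
\end{definition}

\begin{lemma}\label{lem:dec}
Trees are $(2,4)$-decomposable and square grids are $(4,2)$-decomposable. Every graph is $(q,2q)$-decomposable with $q=\lceil\log_2Z\rceil$.
\end{lemma}
\begin{proof}
The constructions are standard. In a rooted tree, group the vertices with depth in $[kR,(k+1)R)$ by their ancestor at depth $\max\{0,(k-1)R\}$, and assign families by the parity of $k$. In a grid, use $R\times R$ blocks and the parities of the two block coordinates.

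For a general graph, we use random labels as in \cite{ckr}. For each family $t=0,\dots,q-1$, give the vertices independent uniform labels in $[0,1]$. Put $v$ in the cluster of $z$ if $z$ has the least label in $\N_v^{(t+1)R}$ and $\dist(v,z)\le tR$. Clusters have diameter at most $2qR$. If two clustered vertices are within distance $R$, each center lies in the ball examined by the other vertex, so the centers coincide.

Let $N=\max_i|\N_i^\kappa|$. Family $t$ covers $v$ with probability $p_t=|\N_v^{tR}|/|\N_v^{(t+1)R}|$, and $\prod_tp_t\ge1/N$. Since $p_t(1-p_t)\le1/4$, the vertex stays uncovered with probability at most $p=N4^{-q}\le1/(4N)$. This event is mutually independent of those for vertices outside $\N_v^{2qR}\subseteq\N_v^\kappa$. The local lemma \cite{as} says that events of probability at most $p$, each mutually independent of all but $N-1$ others, can all be avoided if $epN\le1$. That condition holds here.
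\end{proof}

\section{Proposed Algorithm}\label{sec:alg}
By scaling, we take $r_{max}=1$ in all constructions and proofs. Fix a default joint action $o$. Subtracting a function of $s$ from $\Phi$, we may assume $\Phi^o=0$. Let $\mathcal G$ be $(q,d)$-decomposable. If $\kappa<10^4dqM\log Z$, the algorithm returns $o$. Otherwise, set
\[
\delta=Z^{-7},\qquad L=\lceil14M\log Z\rceil,\qquad\rho=\lfloor\kappa/(20dq)\rfloor.
\]
Then $\gamma^L\le\delta^2$, $L\ge3$, $\rho\ge18L$, $Z\ge10^4$, and $M,L\le Z$. Define the truncated value of a constant action by
\[
u_j(s,a)=\sum_{t<L}\gamma^t\big[(P^a)^tr_j(\cdot,a)\big](s).
\]
Call agent $i$ \emph{influential} if some $i$-deviation changes some $P(\cdot|s,a)$ by more than $\delta$ in total variation. There are two cases.
\begin{itemize}
\item \emph{Dispersed case:} two influential agents are more than $8L$ apart. Set $w_j=u_j$, $\Gamma=3M^2$ and $K=B=\emptyset$.
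\item \emph{Concentrated case:} no such pair exists. Set $w_j=r_j$ and $\Gamma=3$. Pick an influential agent $i_0$, and let $K=\N_{i_0}^{8L}$ and $B=\N_{i_0}^{8L+1}$. If there is none, let $K=B=\emptyset$. All influential agents lie in $K$.
\end{itemize}
Number the agents so that $B$ comes first. Let $a^{[k]}=(a_1,\dots,a_k,o_{k+1},\dots,o_n)$ and $\bar a=(a_B,o_{-B})$. Put
\[
\hat\Phi^{\bar a}(s)=\sum_{k\in B}\big[u_k(s,a^{[k]})-u_k(s,a^{[k-1]})\big],\qquad
\hat\phi(\cdot,\bar a)=(I-\gamma P^{\bar a})\hat\Phi^{\bar a}.
\]
Let $\hat Q$ be the result of $L$ steps of the value iteration $Q\leftarrow\hat\phi+\gamma P\max_{\bar a}Q(\cdot,\bar a)$, started at zero. Note that $\hat Q=0$ if $B=\emptyset$. The algorithm works with the surrogate potential
\begin{equation}\label{eq:psi}
\psi_s(a)=\hat Q(s,\bar a)+\sum_{k\notin B}\big[w_k(s,a^{[k]})-w_k(s,a^{[k-1]})\big].
\end{equation}
Take the $q$ families of clusters for $R=3\rho$ and delete $B$ from every cluster. Add $\{B\}$ as family $q+1$. Let $\Delta=\Gamma\log Z/\rho$.

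\medskip\noindent\textbf{Algorithm 1.} Given $s$, start from the joint action $x=o$ and the switching costs $\lambda_j=\infty$. For $p=1,\dots,q+1$:
\begin{enumerate}
\item Set $\lambda_j=0$ for the agents in the clusters of family $p$. Increase all other $\lambda_j$ by $\Delta$.
\item In parallel for each cluster $C$ of family $p$, replace $x$ on $\N_C^\rho$ by the lexicographically first maximizer of
\begin{equation}\label{eq:step}
\psi_s(y)-\psi_s(x)-\sum_{j:\,y_j\ne x_j}\lambda_j
\end{equation}
among the joint actions $y$ that equal $x$ outside $\N_C^\rho$.
\end{enumerate}
Return $\pi(s)=x$.
\medskip

The clusters, the numbering, the case and the set $B$ are fixed once from the model and do not depend on the state. Unlike \eqref{eq:npg}, the update uses the local model and optimizes jointly within a cluster. Our main result is the following.

\begin{theorem}\label{thm:main}
There is an absolute constant $C_0$ such that, for every MPG of Section~\ref{sec:model} on a $(q,d)$-decomposable graph, Algorithm~1 defines a deterministic $\kappa$-hop $\epsilon$-equilibrium with
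\[
\epsilon=\frac{r_{max}}{1-\gamma}\min\Big\{1,\ \frac{C_0\,d\,q^2\log Z}{(1-\gamma)\kappa}\Big\}.
\]
In particular, $\epsilon=O\big(\frac{r_{max}\log Z}{(1-\gamma)^2\kappa}\big)$ on trees and square grids, and $\epsilon=O\big(\frac{r_{max}\log^4Z}{(1-\gamma)^2\kappa}\big)$ on every graph.
\end{theorem}

The converse, proved in Section~\ref{sec:ex}, holds however the policy is computed.

\begin{theorem}\label{thm:low}
There is an absolute constant $c_0>0$ with the following property. Let $\gamma\ge1/2$, let $\kappa,h\ge1$ be integers, and put
\[
\tau=\min\Big\{1,\frac{h}{(1-\gamma)\kappa}\Big\},\qquad\epsilon_0=\frac{c_0\,r_{max}\,\tau}{1-\gamma}.
\]
\begin{enumerate}
\item[(a)] There is an MPG on a tree with $O(2^h\kappa\log2\kappa)$ vertices in which every stochastic $\kappa$-hop policy has gap at least $\epsilon_0$.
\item[(b)] On a path if $h=1$, and on a square grid if $h=1+\lfloor\log_4\kappa\rfloor$, there is an MPG in which every deterministic $\kappa$-hop policy has gap at least $\epsilon_0$. There is also one in which every stochastic $\kappa$-hop policy has gap at least $\epsilon_0/\log(2/\tau)$.
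\end{enumerate}
\end{theorem}

We have $\log Z=O(h)$ in (a) whenever $h\ge\log2\kappa$, and also on the grid in (b). In both cases, $\epsilon_0$ matches Theorem~\ref{thm:main} up to an absolute constant. For fixed $\gamma$, the path gives a gap of order at least $1/(\kappa\log\kappa)$, which rules out exponential decay.

The proof of Theorem~\ref{thm:main} has two parts. Lemmas~\ref{lem:stage}--\ref{lem:rigid} show that dynamic incentives can matter only inside $B$, where $\hat Q$ accounts for them. Lemmas~\ref{lem:psi} and~\ref{lem:alg} show that the rising switching costs confine each phase to the vicinity of its clusters.

We use two consequences of the product form of $P$ throughout. If $f$ depends only on $s_U$, then $Pf$ depends only on the states and actions in $\N_U^1$. If $f$ and $g$ depend on disjoint sets of coordinates, then $P(fg)=Pf\cdot Pg$. In particular, as in \cite{qwl}, term $t$ of $u_j$ depends only on $\N_j^{t+1}$. Hence $u_j$ depends only on $\N_j^L$, and
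\begin{equation}\label{eq:trunc}
0\le V_j^a(s)-u_j(s,a)\le M\delta^2,\qquad
|u_j(s,a)-u_j(s,b)|\le M\gamma^m\ \text{ if }a=b\text{ on }\N_j^m.
\end{equation}

The first lemma is a preliminary step. It starts from the observation in \cite{leo} that $V_i^\pi-\Phi^\pi$ does not depend on $\pi_i$.

\begin{lemma}\label{lem:stage}
Let $\phi(\cdot,a)=(I-\gamma P^a)\Phi^a$. For all $\pi,i,s,a_i$, we have $\Phi^\pi=V_\phi^\pi$ and
\begin{equation}\label{eq:adv}
A_i^\pi(s,a_i,\pi_{-i})=A_\phi^\pi(s,a_i,\pi_{-i}).
\end{equation}
If $j$ is not influential, then for every function $F$ of the state,
\begin{equation}\label{eq:weak}
D_j(\phi+\gamma PF)(s,a)=D_jr_j(s,a)\pm\delta\big(M+2\|F-\Phi^a\|\big).
\end{equation}
\end{lemma}
\begin{proof}
Let $U=V_i^\pi-\Phi^\pi$. Then
\[
[(I-\gamma P^\pi)\Phi^\pi](s)=r_i(s,\pi)-U(s)+\gamma PU(s,\pi).
\]
Since $U$ does not depend on $\pi_i$, the right side depends on $\pi_i$ only through $\pi_i(\cdot|s)$, and affinely. This holds for every $i$. So the left side is a multi-affine function of $(\pi_i(\cdot|s))_i$, and therefore equals $\phi(s,\pi)$. This gives $\Phi^\pi=V_\phi^\pi$. Replacing $\pi_i$ by $a_i$ in the display leaves $U$ unchanged and gives \eqref{eq:adv}.

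Let $\nu=P(\cdot|s,a')-P(\cdot|s,a)$. By \eqref{eq:adv} for the policy $a$, the left side of \eqref{eq:weak} equals $D_jr_j+\gamma\nu(V_j^a-\Phi^a+F)$. Finally, $|\nu f|\le\delta(\max f-\min f)$ for every $f$.
\end{proof}

Let $X_i$ be the set of states whose occupancy agent $i$ can alter from another state. Precisely, $s'\in X_i$ if there are a deterministic policy $\pi$, a state $s\ne s'$ and an action $a_i'$ with
\[
(\nu^\pi G^\pi)(s')\ne0,\qquad\text{where }\nu^\pi=P(\cdot|s,a_i',\pi_{-i})-P(\cdot|s,\pi).
\]
At these states, \eqref{eq:adv} extends to all joint actions.

\begin{lemma}\label{lem:X}
If $s'\in X_i$, then $A_i^\sigma(s',b)=A_\phi^\sigma(s',b)$ for every policy $\sigma$ and joint action $b$.
\end{lemma}
\begin{proof}
Fix $s$ and $a_i'$ from the definition of $X_i$, and let $f=r_i-\phi$. For any stochastic $\pi$, \eqref{eq:adv} gives $\gamma\nu^\pi V_f^\pi=f(s,\pi)-f(s,a_i',\pi_{-i})$, which depends only on $\pi(\cdot|s)$. Let $\pi'$ equal $\pi$ except that it plays $b$ at $s'$. Then $\nu^{\pi'}=\nu^\pi$, and \eqref{eq:pd} yields
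\[
0=\nu^\pi(V_f^{\pi'}-V_f^\pi)=(\nu^\pi G^{\pi'})(s')\,A_f^\pi(s',b).
\]
The law of the first hitting time of $s'$ does not depend on the action at $s'$. So the column $G^{\pi'}(\cdot,s')$ is a positive multiple of $G^\pi(\cdot,s')$. Hence $(\nu^\pi G^\pi)(s')\,A_f^\pi(s',b)=0$ for all $\pi$.

Now interpolate each agent's policy linearly from the policy witnessing $s'\in X_i$ to $\sigma$. Both factors are rational functions of the parameter with no pole in $[0,1]$. The first is nonzero near $0$, so the second vanishes identically.
\end{proof}

Define the \emph{stake} of agent $j$ as $\beta_j(s)=\max|A_j^b(s,b')|$, where the maximum is over all joint actions $b$ and their $j$-deviations $b'$. The next lemma is the rigidity property.

\begin{lemma}\label{lem:rigid}
If $i$ is influential and $\dist(i,j)>4L$, then $P\beta_j(y,c)\le\xi:=14M^2\delta$ for every state $y$ and joint action $c$.
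\end{lemma}
\begin{proof}
Define $\hat\beta$ like $\beta_j$, with $u_j(\cdot,b)$ in place of $V_j^b$. It takes values in $[0,M]$, depends only on the states in $\N_j^{L+1}$, and is within $M\delta^2$ of $\beta_j$. For $s\in X_i$ and a $j$-deviation $b'$ of $b$, \eqref{eq:adv} and Lemma~\ref{lem:X} give
\[
A_j^b(s,b')=A_\phi^b(s,b')=Q_i^b(s,b')-Q_i^b(s,b).
\]
As $j\notin\N_i^{L+1}$, \eqref{eq:trunc} bounds the last expression by $M\delta^2$ in absolute value. Thus $\hat\beta\le2M\delta^2$ on $X_i$.

Since $i$ is influential, there are a state $x$, an action $a$, an $i$-deviation $a'$, and a function $g(s_{\N_i})\in[0,1]$ such that $\nu g>\delta$, where $\nu=P(\cdot|x,a')-P(\cdot|x,a)$. The number $\nu g$ involves only the actions in $\N_i^2$, so we may take $a=a'=c$ elsewhere. Write $T=P^a$. For $f(s_{\N_i^2})\in[0,1]$ and any state $y$, define
\[
S(f,y)=\sum_{t<L}\gamma^t(\nu T^tf)\,(T^{t+1}\hat\beta)(y).
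\]

We claim that $|S(f,y)|\le6M^2\delta^2$. Let $\hat y$ equal $x$ on $\N_i^{L+2}$ and $y$ elsewhere. Put $\hat\nu=P(\cdot|\hat y,a')-P(\cdot|\hat y,a)$ and $F=(f-f(\hat y))\hat\beta$. For $t<L$, the function $PT^tf$ depends only on $\N_i^{L+2}$, and $PT^t\hat\beta$ depends only on $\N_j^{2L+1}$. These sets are disjoint. Applying the product rule $t+1$ times gives
\[
\hat\nu T^tF=(\nu T^tf)(T^{t+1}\hat\beta)(y).
\]
Therefore $S(f,y)=\hat\nu G^aF\pm2M^2\delta^2$. The signed measure $\hat\nu G^a$ has $\ell_1$ norm at most $2M$ and is supported on $X_i\cup\{\hat y\}$. On that set $|F|\le2M\delta^2$, because $F(\hat y)=0$. The claim follows.

The claim applies to both $g$ and $Tg$, and the sums telescope:
\[
S(g,y)-\gamma\sum_{y'}T(y,y')S(Tg,y')=(\nu g)(T\hat\beta)(y)-\gamma^L(\nu T^Lg)(T^{L+1}\hat\beta)(y).
\]
Hence $\delta\,(T\hat\beta)(y)\le13M^2\delta^2$. Since $a=c$ on $\N_j^{L+2}$, we have $(T\hat\beta)(y)=P\hat\beta(y,c)$. Adding $\|\beta_j-\hat\beta\|$ completes the proof.
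\end{proof}

We next compare the surrogate potential with the payoffs $w_j$.

\begin{lemma}\label{lem:psi}
Let $\Phi^*$ and $Q^*$ be the optimal value and Q-function of the decision process with reward $\phi$ and actions of the form $\bar a$.
\begin{enumerate}
\item[(i)] $\|\hat Q-Q^*\|\le\delta$. If $j\in B$ is not influential, then $D_jQ^*(s,\bar a)=D_jr_j(s,\bar a)\pm5ZM\delta$.
\item[(ii)] If $j\notin B$ or $j$ is not influential, then $D_j\psi_s(a)=D_jw_j(s,a)\pm15ZM\delta$.
\item[(iii)] There are numbers $\omega_m\ge0$ with $\sum_{m\ge0}\omega_m\le\Gamma$ such that $|D_j\psi_s(a)-D_j\psi_s(b)|\le\omega_m$ whenever $j\notin B$, $a=b$ on $\N_j^m$, and both deviations use the same new action.
\end{enumerate}
\end{lemma}
\begin{proof}
(i) A deterministic policy of this process differs from $o$ for at most $|B|\le Z$ agents. By \eqref{eq:pot}, $\|\Phi^{\bar a}\|$ and $\|\Phi^*\|$ are at most $ZM$, so $\|Q^*\|\le3ZM$. By \eqref{eq:pot} and \eqref{eq:trunc}, $\|\hat\Phi^{\bar a}-\Phi^{\bar a}\|\le ZM\delta^2$, so $\hat\phi=\phi\pm2ZM\delta^2$. Contraction of value iteration gives $\|\hat Q-Q^*\|\le2ZM^2\delta^2+3ZM\gamma^L\le\delta$. The second statement is \eqref{eq:weak} with $F=\Phi^*$.

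(ii) Suppress $s$. For $j$ as in (ii) and $k\notin B$ with $k\ne j$, the mixed differences satisfy
\begin{equation}\label{eq:square}
D_kD_jw_k=D_kD_jw_j\pm8M\delta.
\end{equation}
In the dispersed case, this follows from \eqref{eq:trunc} and $D_kD_jV_k^a=D_kD_j\Phi^a=D_kD_jV_j^a$. In the concentrated case, neither agent is influential. Apply \eqref{eq:weak} to the four edges of the square of deviations, with $F=\Phi^a$ for its base corner $a$. Both mixed differences are then within $4M\delta$ of that of $\phi+\gamma PF$.

We now argue as in the four-cycle criterion of \cite{ms}. Applying $D_j$ to term $k$ of \eqref{eq:psi} gives $0$ if $k<j$, and $D_jw_j(a^{[j]})$ if $k=j$. If $k>j$, then by \eqref{eq:square} it gives
\[
D_jw_j(a^{[k]})-D_jw_j(a^{[k-1]})\pm8M\delta.
\]
There is no error when $k\notin\N_j^L$, since both mixed differences vanish. For $j\notin B$, the sum telescopes to $D_jw_j(a)\pm8ZM\delta$. For $j\in B$, it telescopes to $D_jr_j(a)-D_jr_j(\bar a)\pm8ZM\delta$, and we add $D_j\hat Q$ using (i).

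(iii) In the dispersed case, $D_j\psi_s$ depends only on $\N_j^{2L}$. By (ii) and \eqref{eq:trunc}, we can take $\omega_m=2M\gamma^m+30ZM\delta$ for $m<2L$. In the concentrated case, it depends only on $\N_j^2$, and we take $\omega_0=2+30ZM\delta$ and $\omega_1=30ZM\delta$. All other $\omega_m$ are zero. The sums are at most $\Gamma$ because $60LZM\delta\le1$.
\end{proof}

\begin{lemma}\label{lem:alg}
The action $\pi_j(s)$ returned by Algorithm~1 depends only on the states within distance $\kappa/2$ of $j$. Moreover, $D_j\psi_s(\pi(s))\le q\Delta$ for every $j$ and every deviation, and $\pi_B(s)$ maximizes $\psi_s(\cdot,\pi_{-B}(s))$.
\end{lemma}
\begin{proof}
The problem of cluster $C$ involves $s$ and $x$ only on $\N_C^{\rho+2L}\subseteq\N_C^{2\rho}$. The cluster has diameter at most $3d\rho$ in the first $q$ phases, and at most $16L+2\le\rho$ in the last. So the radius of dependence of the output is at most $q(3d+3)\rho+4\rho\le10dq\rho\le\kappa/2$.

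Fix $s$ and write $\psi=\psi_s$. Call $x$ \emph{$\lambda$-stable} if \eqref{eq:step} is nonpositive for every joint action $y$. This holds initially, and we show that it holds after each phase. Let $x$ be $\lambda$-stable, and let $\lambda'$ be the updated costs. Let $y$ maximize \eqref{eq:step} with costs $\lambda'$ over \emph{all} joint actions. By the triangle inequality for the weighted Hamming distance, $y$ is $\lambda'$-stable.

We claim that $y=x$ at every agent farther than $\rho$ from the current clusters. Suppose that $y_z\ne x_z$ for such an agent $z$. For $0\le r\le\rho$, let $Y_r=\{j\in\N_z^r:y_j\ne x_j\}$. On $Y_r$, the costs are finite and $\lambda'=\lambda+\Delta$. Also $Y_r\cap B=\emptyset$, because $B$ either has infinite costs or is the current cluster. Let $x^r$ be $x$ with $Y_r$ switched to $y$, and let $y^r$ be $y$ with $Y_r$ switched back to $x$. Stability of $x$ and optimality of $y$ give
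\[
\psi(x^r)-\psi(x)\le\sum_{j\in Y_r}\lambda_j,\qquad
\psi(y)-\psi(y^r)\ge\sum_{j\in Y_r}\lambda_j+\Delta|Y_r|.
\]
Expand both left sides by switching the agents of $Y_r$ one at a time, in the same order. Corresponding joint actions agree on $\N_z^r$, so Lemma~\ref{lem:psi}(iii) yields
\[
\Delta|Y_r|\le\sum_{j\in Y_r}\omega_{r-\dist(z,j)}.
\]
Put $n_t=\sum_{r\le t}|Y_r|$. Summing over $r\le t$ gives $\Delta n_t\le\Gamma|Y_t|=\Gamma(n_t-n_{t-1})$, and hence $n_{t-1}\le e^{-\Delta/\Gamma}n_t$. Thus $1=n_0\le n_\rho/Z$. This contradicts $n_\rho\le(\rho+1)|\N_z^\rho|<Z$ and proves the claim.

In the first $q$ phases, the sets $\N_C^\rho$ are more than $2L$ apart and $a_B$ is frozen. So the objective splits into a sum over the clusters. In the last phase, there is only one cluster. By the claim, the parallel update is therefore an unrestricted maximizer, and stability is preserved. At termination, $\lambda_j\le q\Delta$ for all $j$ and $\lambda_j=0$ on $B$, which gives the remaining statements.
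\end{proof}

\noindent\textbf{Proof of Main Result (Theorem~\ref{thm:main}):}
Every policy has gap at most $M$. This settles the case $\kappa<10^4dqM\log Z$ once $C_0\ge10^4$. Otherwise, let $\pi$ be the output of the algorithm, which is $\kappa$-hop by Lemma~\ref{lem:alg}. Fix $s$ and $j$, and put $a=\pi(s)$. Let $a'$ be a $j$-deviation of $a$, and let $\nu=P(\cdot|s,a')-P(\cdot|s,a)$.

\emph{Dispersed case.} Every agent is more than $4L$ from some influential agent, so $P\beta_k\le\xi$ for all $k$. By \eqref{eq:pot} and \eqref{eq:pd}, every $k$-deviation $b'$ of any $b$ satisfies
\begin{equation}\label{eq:one}
\Phi^{b'}-\Phi^b=V_k^{b'}-V_k^b=A_k^b(\cdot,b')\pm M\xi.
\end{equation}
Let $f(s')=A_j^a(s',\pi(s'))$, so that $f(s)=0$. By \eqref{eq:pd},
\[
A_j^\pi(s,a')-A_j^a(s,a')=\gamma\nu(V_j^\pi-V_j^a)=\gamma\nu G^\pi f.
\]
The measure $\nu G^\pi$ is supported on $X_j\cup\{s\}$. Fix $s'\in X_j$, and let $c$ equal $\pi(s')$ on $\N_j^{L+1}$ and $a$ elsewhere. By \eqref{eq:trunc}, $f(s')=A_j^a(s',c)\pm M\delta^2$. By Lemma~\ref{lem:X},
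\[
A_j^a(s',c)=A_\phi^a(s',c)=\big[(I-\gamma P^c)(\Phi^c-\Phi^a)\big](s').
\]
Let $H=\sum_{k\in\N_j^{L+1}}\beta_k$, so that $PH\le Z\xi$. Applying \eqref{eq:one} to one agent at a time gives $|\Phi^c-\Phi^a|\le H+ZM\xi$ pointwise. Hence $|f|\le H+4ZM\xi$ on $X_j$. Since $|\nu G^\pi|\le(P(\cdot|s,a')+P(\cdot|s,a))G^\pi$, we obtain
\[
A_j^\pi(s,a')=A_j^a(s,a')\pm10ZM^2\xi.
\]

This gives two bounds, valid at every state. The first is $A_j^\pi(s,a')\le\beta_j(s)+10ZM^2\xi$. The second is $A_j^\pi(s,a')\le q\Delta+O(ZM^2\xi)$, by \eqref{eq:one}, \eqref{eq:trunc}, Lemma~\ref{lem:psi}(ii) and Lemma~\ref{lem:alg}. Apply \eqref{eq:pd} to any deviation $\pi_j'$. Use the second bound at time $0$, and the first at times $t\ge1$, where $\E\beta_j(s^t)\le\xi$. The result is
\[
\gap(\pi)\le q\Delta+O(ZM^3\xi)=q\Delta+O(1/Z).
\]

\emph{Concentrated case.} If $j$ is not influential, Lemmas~\ref{lem:psi}(ii) and~\ref{lem:alg} give
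\[
A_j^\pi(s,a')\le D_jr_j(s,a)+M\delta\le q\Delta+16ZM\delta.
\]
Suppose now that $j$ is influential, so that $j\in K$. We first study the policy $\sigma=(\pi_B,o_{-B})$. The sum in \eqref{eq:psi} does not involve $a_K$. By Lemma~\ref{lem:alg}, changing $\sigma(s)$ on $K$ cannot increase $\hat Q(s,\cdot)$, so it increases $Q^*(s,\cdot)$ by at most $2\delta$.

An agent $k\in B\setminus K$ is not influential, so $|D_kr_k|\le\beta_k+M\delta$. Lemma~\ref{lem:psi}(i) then gives $|D_kQ^*|\le\beta_k+6ZM\delta$. Moving from an optimal action to $\sigma(s)$, first on $B\setminus K$ and then on $K$, we find at every state that
\[
0\le\Phi^*-Q^*(\cdot,\sigma)\le\sum_{k\in B\setminus K}\beta_k+8Z^2M\delta.
\]
Lemma~\ref{lem:rigid}, with $i=i_0$, applies to all these $k$. Therefore
\[
0\le Q^*-Q_\phi^\sigma=\gamma PG^\sigma\big(\Phi^*-Q^*(\cdot,\sigma)\big)\le M(Z\xi+8Z^2M\delta)=O(Z^4\delta).
\]
By \eqref{eq:adv}, $A_j^\sigma(s,\bar a')=A_\phi^\sigma(s,\bar a')\le2\delta+O(Z^4\delta)$.

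It remains to pass from $\sigma$ to $\pi$. The policy $\sigma$ reads only the states within distance $\kappa/2$ of $B$. Let $\hat V$ be the sum of the first $L$ terms of $V_j^\sigma$. Then $P\hat V$ depends only on agents within distance $\kappa/2+L$ of $B$. These lie in $\N_{i_0}^\kappa$, so there are at most $Z$ of them. Agents outside $B$ are not influential, and their actions do not enter $r_j$. Thus, for every joint action $b$,
\[
|Q_j^\sigma(\cdot,b)-Q_j^\sigma(\cdot,\bar b)|\le ZM\delta+M\delta^2\le2ZM\delta.
\]
In particular $|A_j^\sigma(\cdot,\pi)|\le2ZM\delta$, and \eqref{eq:pd} gives $\|V_j^\pi-V_j^\sigma\|\le2ZM^2\delta$. Hence
\[
A_j^\pi(s,a')\le A_j^\sigma(s,\bar a')+6ZM^2\delta\le O(Z^4\delta).
\]
A last use of \eqref{eq:pd}, for both kinds of agents, gives $\gap(\pi)\le Mq\Delta+O(1/Z)$.

In both cases, the leading term is at most $3M^2q\log Z/\rho\le120\,dq^2M^2\log Z/\kappa$, and $1/Z\le1/\kappa$. The statements for particular graphs follow from Lemma~\ref{lem:dec}.\hfill$\blacksquare$

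\section{Illustrative Examples}\label{sec:ex}
The first example shows that the update \eqref{eq:npg} can fail. The second proves Theorem~\ref{thm:low}.

\subsection{Consensus Problem}
Consider a path with agents $0,\dots,\kappa+1$.

\emph{States and Dynamics.} Agent $0$ has a state $s\in\{\pm1\}$ that never changes. All other states are trivial.

\emph{Actions.} Each agent $j\ge1$ chooses $a_j\in\{\pm1\}$. Agent $0$ has no choice, and we write $a_0=s$.

\emph{Rewards.} Agent $j\ge1$ earns $1/2$ for each neighbor that it agrees with, and agent $0$ earns nothing. A potential is $M/2$ times the expected number of agreeing edges.

\begin{proposition}\label{prop:npg}
For all $\kappa$, $\gamma$ and $\eta$, the update \eqref{eq:npg} started at $\theta=0$ converges in this game to a policy with gap at least $r_{max}M/4$.
\end{proposition}
\begin{proof}
Let $m_j(s)$ be the mean action of agent $j$. For $1\le j\le\kappa$, an iteration adds $\eta M(m_{j-1}(s)+m_{j+1}(s))/2$ to the difference of its two logits. For agent $\kappa+1$, it adds $\eta M(m_\kappa(1)+m_\kappa(-1))/4$. By induction, $m_j(-1)=-m_j(1)$, $m_{\kappa+1}=0$, and each $m_j(1)$ is nonnegative and nondecreasing in time. Since $m_0(1)=1$, induction on $j$ gives $m_j(1)\to1$ for $j\le\kappa$. In the limit, agent $\kappa+1$ earns $1/4$ per step and could earn $1/2$ by playing $s$.
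\end{proof}

\subsection{Relay Problem}
We build games in which every approximate equilibrium must carry a bit farther than $\kappa$ hops. Forcing a signal along a chain and then using indistinguishability is also the method of the static lower bound in \cite{bal}. Here we add merging, which gives the factor $h$, and delays, which give the dependence on $\gamma$. We also make the chain robust to randomization.

Let $\ell=\min\{\lfloor M\rfloor,\kappa\}$ and $m=\lfloor\kappa/(h\ell)\rfloor+1$. Then
\[
hm\ell>\kappa,\qquad m\ell\le2\kappa,\qquad1/m\ge\tau/4.
\]
Take a complete binary tree of height $h$, or a single rooted edge in the case of the path. Subdivide each edge into $m$ \emph{links}. Call the resulting vertices \emph{stations}, and those without children \emph{sources}. Along each original edge, going toward the root, give the links the weights $1-t/(2m)$ for $t=1,\dots,m$. Let $W_v$ be the weight of the link from $v$ to its parent. Let $F_v$ be the total weight of the links from its children, with $F_v=1$ at sources. Then $F_v\in[1/2,1]$, and $W_v=F_v-1/(2m)$ for every station other than the root.

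Station $v$ carries $k$ bits $x_v\in\{\pm1\}^k$. If $v$ is not a source, these bits have \emph{owners}: either $v$ owns all of them, or $k$ pendant agents attached to $v$ own one each. The link from $u$ to its parent $v$ has a payoff $J_u(x_u,x_v)$, chosen below. It will be invariant under negating all bits, and an owner will be able to change it by at most $5$. Put $\Psi=\sum_uJ_u$. The coupling graph is obtained by replacing each link $e$ with a path of length $\ell_e\in[\ell,2\ell]$.

\emph{States and Dynamics.} A source stores a vector of bits forever. Every other station stores a vector or a blank. A blank is replaced by the owners' actions at the next step, and a vector is kept forever. For each link and each direction, every vertex of the path other than the sender has a register. At each step, the register copies the preceding register, or the sender's stored value if it is the first one.

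\emph{Actions.} An owner chooses its bits. All other agents have a single action.

\emph{Rewards.} An owner at station $v$ earns
\[
\frac12+\frac1{30}\sum_{e\ni v}\gamma^{2\ell-\ell_e}(J_e-J_e^-)\in[0,1].
\]
Here $J_e$ is the link payoff evaluated at the stored value of $v$ and the register of $v$ for $e$, and $J_e^-$ is the same with the owner's bits set to $-1$. A term is zero if either argument is blank. Other agents earn zero.

\begin{lemma}\label{lem:relay}
This game is an MPG. Consider the one-shot game among the owners with common payoff $\Psi$ and all source bits equal to $+1$. Suppose that, in each of its $\epsilon'$-equilibria, every root bit is $+1$ with probability greater than $1/2$. Then every $\kappa$-hop policy has gap at least $M\epsilon'/960$. The same holds for pure equilibria and deterministic policies.
\end{lemma}
\begin{proof}
Let $x$ be the values stored at time $1$. Actions after time $0$ have no effect. The register of $v$ for link $e$ is determined by the initial state up to time $\ell_e$, and afterwards holds the sender's entry of $x$. Let $f_v(s,x_v)$ be the discounted sum of the terms $\gamma^{2\ell-\ell_e}J_e/30$ at $v$ over the times $1\le t\le\ell_e$. Up to terms that its own action does not affect, the discounted reward of any owner is
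\[
\chi\Psi(x)+\sum_vf_v(s,x_v),\qquad\chi=\gamma^{2\ell+1}M/30.
\]
The expectation of this expression is therefore a potential. Since $\gamma\ge1/2$ implies $\gamma^M\ge1/4$, we have $\chi\ge M/960$.

Let $s^+$ and $s^-$ be the states in which all source bits are $+1$ and $-1$, respectively, and everything else is blank. There $f_v=0$. If $\gap(\pi)\le\chi\epsilon'$, then $\pi(s^+)$ and $\pi(s^-)$ are $\epsilon'$-equilibria for $\Psi$. By the hypothesis and symmetry, the root bits have different laws at these two states. This is impossible for a $\kappa$-hop policy, because their owners are at distance at least $hm\ell>\kappa$ from the sources.
\end{proof}

\noindent\textbf{Proof of Theorem~\ref{thm:low}(a):}
Use pendant owners and $\ell_e=\ell$. Let $\alpha=1/(4m)$ and $k=\lceil32\log(2/\alpha)\rceil$. The tree has $O(2^h(m\ell+mk))=O(2^h\kappa\log2\kappa)$ vertices. Let $z_v$ be the average of the bits of $v$, and let $g(z)=\max\{-1,\min\{1,2z\}\}$. Set
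\[
J_u(x_u,x_v)=k\,g(z_u)\big[W_u\,g(z_v)+\alpha z_v\big].
\]
Flipping one bit changes $J_u$ by at most $5$.

Consider an $(\alpha/8)$-equilibrium with positive sources. We show by induction from the sources that $\E g(z_v)\ge1-\alpha$. Switching one bit of $v$ from $-1$ to $+1$ raises $kg(z_v)$ by some $\zeta\in[0,4]$, which depends only on the other bits of $v$. The link from a child $u$ gains $g(z_u)(W_u\zeta+2\alpha)$. The link to the parent, if there is one, loses at most $\zeta(W_v+\alpha)=\zeta(F_v-\alpha)$. By independence, the expected gain is at least
\[
(1-\alpha)(F_v\,\E\zeta+2\alpha)-(F_v-\alpha)\E\zeta\ge\alpha.
\]
So each bit of $v$ equals $-1$ with probability at most $1/8$, and $\E z_v\ge3/4$. These bits are independent, and Hoeffding's inequality gives $\Pr(z_v<1/2)\le e^{-k/32}\le\alpha/2$. This completes the induction. Lemma~\ref{lem:relay} now applies with $\epsilon'=\alpha/8\ge\tau/128$.\hfill$\blacksquare$

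\medskip\noindent\textbf{Proof of Theorem~\ref{thm:low}(b):}
Let each station own its bits. For the path, take $\ell_e=\ell$. For the grid, note that $h\le2^{h-1}\le\sqrt\kappa$, so $m\ell>\kappa/h\ge2^{h-1}$. Place the depth-$t$ vertices of the binary tree in column $tm\ell$. Route the two edges to the children by moving $2^{h-t-1}$ steps up or down, and then $m\ell$ steps to the right. Vertices of depth $t$ are at least $2^{h-t+1}$ rows apart, so the routes are internally disjoint. Each route has length in $[m\ell,2m\ell]$ and can be cut into $m$ links of admissible length. The sources are still at grid distance at least $hm\ell$ from the root. Unused grid vertices are trivial agents.

Let $\alpha=1/(2mk)$. For a probability vector $(p_1,\dots,p_k)$ with all $p_t\ge2\alpha$, set
\[
J_u(x_u,x_v)=\sum_{r,t=1}^k(F_up_r-\alpha)\,p_t\,x_{u,r}\,x_{v,t}.
\]
The coefficients are nonnegative and sum to $W_u\le1$. A bit $(v,t)$ of a station other than a source has total coupling $F_vp_t$ to the children of $v$, and at most $F_vp_t-\alpha$ to its parent.

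For deterministic policies, take $k=1$. A station whose children are all $+1$ gains at least $2\alpha$ by switching from $-1$ to $+1$. So every pure $\alpha$-equilibrium is identically $+1$, and Lemma~\ref{lem:relay} applies with $\epsilon'=\alpha\ge\tau/8$.

For stochastic policies, let $k$ be the largest integer with $2^k\le2mk$, so that $k=O(\log2m)$. Let $p_1=2^{1-k}$ and $p_t=p_1+\dots+p_{t-1}$ for $t\ge2$. These numbers sum to $1$, and $2\alpha\le p_1<4\alpha$.

Consider an $\epsilon'$-equilibrium with positive sources, where $\epsilon'=\alpha/32$. For a bit $b$, let $e_b$ be the probability that it equals $-1$. Let $J_{bb'}$ be the coefficient that couples bits $b$ and $b'$, and let $y_b=\sum_{b'}J_{bb'}(1-2e_{b'})$. Different stations randomize independently, and bits of one station are not coupled. So the equilibrium condition at a station is
\begin{equation}\label{eq:reg}
\sum_{b\text{ in the station}}\big(|y_b|-y_b(1-2e_b)\big)\le\epsilon'.
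\end{equation}
Each summand is nonnegative, and equals $2e_by_b$ when $y_b\ge0$. Let $E_b=\sum J_{bb'}e_{b'}$, summed over the bits $b'$ of the children. Then
\begin{equation}\label{eq:field}
y_b\ge\alpha-2E_b+2\sum_{b'\text{ in the parent}}J_{bb'}(1-e_{b'}).
\end{equation}

We prove that $E_b\le\alpha/4$ and $e_b<1/2$ for all bits outside the sources. The induction treats children before parents, and the bits of one station in increasing order. Consider the bit $(v,t)$, and let $b$ be a bit of a child of $v$. If that child is a source, then $e_b=0$. Otherwise, \eqref{eq:field} and the induction hypothesis give
\[
y_b\ge\frac\alpha2+\sum_{t'<t}J_{b,(v,t')}\ge\frac18J_{b,(v,t)}.
\]
The last step uses $p_1<4\alpha$ if $t=1$, and the recursion for $p_t$ if $t\ge2$. Applying \eqref{eq:reg} to the at most two children gives $E_{(v,t)}\le8\epsilon'=\alpha/4$. Then $y_{(v,t)}\ge\alpha/2$ by \eqref{eq:field}, and $e_{(v,t)}\le\epsilon'/\alpha<1/2$ by \eqref{eq:reg}. This completes the induction. Lemma~\ref{lem:relay} applies with $\epsilon'=1/(64mk)=\Omega(\tau/\log(2/\tau))$.\hfill$\blacksquare$

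\section{Conclusion \& Future Work}\label{sec:con}
Local information suffices for approximate equilibrium in a networked MPG, but in the worst case its price decays only inversely with the radius. For $\gamma\ge1/2$, the bound of Theorem~\ref{thm:main} is optimal up to a constant on trees, and for deterministic policies on grids.

Two logarithmic gaps remain: a factor $\log^3Z$ on general graphs, and a factor of order at most $\log\kappa$ for stochastic policies on grids. Our algorithm needs the model and searches exhaustively within clusters, and we do not know whether an efficient payoff-based rule attains the same error. Finally, Lemma~\ref{lem:rigid} shows that an exact potential for all global policies is a strong requirement on a large network. It would be useful to know what can be guaranteed when the potential exists only for local policies.

\begin{thebibliography}{99}
\bibitem{ms} D. Monderer and L. S. Shapley, ``Potential games,'' \emph{Games and Economic Behavior}, vol.~14, 1996.
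\bibitem{mas} J. R. Marden, G. Arslan, and J. S. Shamma, ``Cooperative control and potential games,'' \emph{IEEE Trans. Systems, Man, and Cybernetics, Part B}, vol.~39, 2009.
\bibitem{leo} S. Leonardos, W. Overman, I. Panageas, and G. Piliouras, ``Global convergence of multi-agent policy gradient in Markov potential games,'' arXiv:2106.01969.
\bibitem{fox} R. Fox, S. McAleer, W. Overman, and I. Panageas, ``Independent natural policy gradient always converges in Markov potential games,'' \emph{AISTATS}, 2022.
\bibitem{qwl} G. Qu, A. Wierman, and N. Li, ``Scalable reinforcement learning for multiagent networked systems,'' \emph{Operations Research}, 2022.
\bibitem{zhang} Y. Zhang, G. Qu, P. Xu, Y. Lin, Z. Chen, and A. Wierman, ``Global convergence of localized policy iteration in networked multi-agent reinforcement learning,'' arXiv:2211.17116.
\bibitem{zhou} Z. Zhou, Z. Chen, Y. Lin, and A. Wierman, ``Convergence rates for localized actor-critic in networked Markov potential games,'' \emph{UAI}, 2023.
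\bibitem{ssg} M. Shibl, W. Suttle, and V. Gupta, ``Scalable natural policy gradient for general-sum linear quadratic games with known parameters,'' \emph{L4DC}, 2025.
\bibitem{nt} E. Neuman and S. Tuschmann, ``Stochastic games on large sparse graphs,'' arXiv:2602.15557.
\bibitem{sg} M. M. Shibl and V. Gupta, ``A scalable game theoretic approach for coordination of multiple dynamic systems,'' arXiv:2409.11358.
\bibitem{hir} J. Hirvonen, L. Schmid, K. Chatterjee, and S. Schmid, ``Classifying convergence complexity of Nash equilibria in graphical games using distributed computing theory,'' arXiv:2102.13457.
\bibitem{bal} A. Balliu, T. Boudier, F. d'Amore, F. Kuhn, D. Olivetti, G. Schmid, and J. Suomela, ``Distributed algorithms for potential problems,'' arXiv:2507.12038.
\bibitem{eke} I. Ekeland, ``On the variational principle,'' \emph{J. Math. Anal. Appl.}, vol.~47, 1974.
\bibitem{kl} S. Kakade and J. Langford, ``Approximately optimal approximate reinforcement learning,'' \emph{ICML}, 2002.
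\bibitem{ckr} G. Calinescu, H. Karloff, and Y. Rabani, ``Approximation algorithms for the 0-extension problem,'' \emph{SODA}, 2001.
\bibitem{as} N. Alon and J. H. Spencer, \emph{The Probabilistic Method}, 4th ed., Wiley, 2016, ch.~5.
\end{thebibliography}
\end{document}
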